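# BEST APPROXIMATION OF POWER-LIKE COMPLETELY MONOTONE FUNCTIONS BY LINEAR SYSTEMS OF LARGE ORDER: REAL POLES AND EXACT ERROR ASYMPTOTICS ON A COMPACT INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the Laplace transform of a positive continuous density $w$ that is regularly varying at infinity. Negative powers, stretched exponentials, and Mittag-Leffler relaxation functions are examples. We study weighted uniform approximation of $f$ on a fixed interval $[a,b]\subset(0,\infty)$ by impulse responses of linear systems of order $n$. The poles may be complex or repeated, so classical alternation theory does not apply.

We show that, for all sufficiently large $n$, the best real-valued approximation is unique and has simple negative poles and positive residues. The optimal error is asymptotic to $C_*\sqrt n\,w(2n)e^{-2n\ell}$, with explicit constants $C_*$ and $\ell$, even if complex-valued approximations are admitted. Moreover, for any fixed $\theta<e^{2\ell}$ and large $n$, every real-valued approximation within a factor $\theta$ of optimal has simple real poles and positive residues. The threshold $e^{2\ell}$ is sharp.

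For $1/s$ on $[1,10]$, a problem studied numerically by Burke, Lewis, and Overton, the constants are $C_*\approx1.184$ and $e^{2\ell}\approx14.546$.

**1. Introduction.** Chebyshev approximation by sums of exponentials is a classical nonsmooth, nonconvex optimization problem. Burke, Lewis, and Overton used it as the first test of their gradient sampling algorithm [BLO05, section 4.1]. They approximated $1/s$ on $[1,10]$ and conjectured that the optimal value decays exponentially. Their later examples concern linear systems, whose eigenvalues are free to leave the real axis. It is natural to allow the same freedom in the first example. How well can *any* linear system of order $n$ reproduce such a function, and do oscillatory modes help?

For real exponents there is a well-developed theory, due to Rice [Ric62], Kammler [Kam76], and Braess [Bra86]. The best approximation to a completely monotone function is unique, has positive coefficients, and is characterized by alternation. Exponential upper bounds are also known. Braess and Hackbusch [BH09] obtained the bound $8f(0)e^{-2n\ell}$ when $f(0)$ is finite, where $\ell$ is the ratio of elliptic integrals given in section 2. For $1/s$ they obtained $O(ne^{-2n\ell})$, and their computations suggested that the true prefactor is $\sqrt n$. Related upper bounds appear in [Koy23]. A recent preprint [SGA26] determines the sharp rate for powers on a half-line, a different regime from the one studied here. In rational approximation, the model for an exact asymptotic formula is Stahl's theorem [Sta03].

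Complex exponents are admitted in practical methods, such as that of Beylkin and Monzón [BM05]. They defeat the usual lower-bound argument, because a sum with complex exponents may have arbitrarily many real zeros. A single sinusoid can even fit arbitrary data, to any accuracy, on a generic finite set. As far as we know, it has not been determined whether such exponents improve the best uniform approximation of $1/s$.

We answer this question for large $n$. The setting is a fixed interval $[a,b]\subset(0,\infty)$, a fixed positive continuous weight, and a function whose Laplace density $w$ is positive, continuous, and regularly varying at infinity. We prove that the best real system is then *exactly* the classical positive sum, and that

$$
\text{optimal error}\ \sim\ C_*\sqrt n\,w(2n)\,e^{-2n\ell}.
$$

The asymptotic formula also holds for complex-valued systems. It gives the decay conjectured in [BLO05] in precise form and confirms the prefactor suggested in [BH09].

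Our lower bound starts from a familiar fact: the Hankel operator of a system of order $n$ has rank at most $n$. This fact underlies [AAK71] and [BM05]. Used directly, it does not give the sharp constant. The error might resemble a square wave, whose fundamental harmonic is $4/\pi$ times its height. The main new step, Lemma 3.5, excludes this. Almost all of the available rank is needed to match $f$, and what remains cannot produce the higher harmonics of an oscillation with varying frequency.

Section 2 states the problem and constructs the interpolation points. Section 3 contains the analysis, whose main conclusions are Theorem 3.8 and Corollary 3.9. Section 4 compares the formula with the computations of [BLO05], and section 5 gives some final comments.

**2. The approximation problem.** Fix $0<a<b$ and a positive continuous weight $W$ on $[a,b]$, and write $\|v\|_W=\max_{[a,b]}W|v|$. Throughout,

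$$
f(s)=\int_0^\infty e^{-st}w(t)\,dt,
$$

where $w$ is positive and continuous on $(0,\infty)$, is integrable near $0$, and, for some real $\alpha$, satisfies

$$
\lim_{t\to\infty} w(tx)/w(t)=x^{\alpha-1}\qquad(x>0).\tag{1}
$$

For $f(s)=s^{-\alpha}$ with $\alpha>0$, we have $w(t)=t^{\alpha-1}/\Gamma(\alpha)$.

Put $\langle x\rangle=\max(x,1/x)$ and fix an integer $d>|\alpha-1|$. The convergence in (1) is locally uniform, and for each $t_0>0$ Potter's bounds give

$$
C^{-1}\langle x\rangle^{-d}\le w(tx)/w(t)\le C\langle x\rangle^{d}\qquad(t,\ tx\ge t_0);\tag{2}
$$

see [BGT87, section 1.5]. The letter $C$ denotes varying constants that do not depend on the order of approximation.

An *exponential sum of order at most $n$* is a function $u(s)=p^Te^{As}q$ with $A\in\mathbf C^{n\times n}$ and $p,q\in\mathbf C^n$. Equivalently, $u$ solves a homogeneous linear differential equation of order $n$ with constant coefficients. A *positive sum* has the form $\sum_{j=1}^n\gamma_je^{-t_js}$ with $\gamma_j,t_j>0$. Let

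$$
E_n^{\mathbf C}\le E_n^{\mathbf R}\le E_n^+
$$

be the infima of $\|f-u\|_W$ over all sums of order at most $n$, over the real-valued ones, and over the positive ones.

Define

$$
\varphi(x)=\int_a^x\frac{c\,ds}{\sqrt{(s^2-a^2)(b^2-s^2)}},\qquad 
\ell=\int_0^a\frac{c\,ds}{\sqrt{(a^2-s^2)(b^2-s^2)}},
$$

where $c$ is determined by $\varphi(b)=\pi$. In terms of complete elliptic integrals, $\ell=\pi K(a/b)/K(\sqrt{1-a^2/b^2})$. Let $dm=d\varphi/\pi$, and let $\operatorname{GM}(V)=\exp\int\log V\,dm$ be the geometric mean. With $s_0^2=(a^2+b^2)/2$, set

$$
\varrho(z)=\frac{c}{(z+a)(z+b)},\qquad H(z)=\frac{2\sqrt\pi}{c}\,z^{1/2}(z+s_0)\,\varrho(z)^{\alpha+1/2},
$$

$$
\varepsilon_n=\sqrt n\,w(2n)e^{-2n\ell},\qquad C_*=2\sqrt2\,\operatorname{GM}(WH).\tag{3}
$$

| Glossary of Notation | |
|---|---|
| $w$: Laplace density. | $W$: Error weight. |
| $\varphi$: Elliptic angle on $[a,b]$. | $m$: Equilibrium measure. |
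| $s_0$: Zero of $\varphi''$. | $\varepsilon_n$: Scale of the optimal error. |
| $\zeta$: Conformal map to an annulus. | $B$: Blaschke product of the nodes. |

By the Schwarz–Christoffel formula, $\varphi$ maps the first quadrant onto the rectangle $(0,\pi)\times(0,\ell)$. Hence $\zeta=e^{\ell+i\varphi}$ extends by reflection to a conformal map of $\{\operatorname{Re}z>0\}\setminus[a,b]$ onto $1<|\zeta|<e^\ell$. A subscript $+$ denotes boundary values on $[a,b]$ from above.

The function $\log|\zeta|$ vanishes on the imaginary axis and at infinity, and its Laplacian is $-2\pi m$. Therefore

$$
\int\log\left|\frac{s+z}{s-z}\right|dm(s)=\log|\zeta(z)|\qquad(\operatorname{Re}z\ge0).\tag{4}
$$

On $[a,b]$ this equals $\ell$. Taking the normal derivative at $z=iy$ gives

$$
\int\frac{2s}{s^2+y^2}\,dm(s)=\tau(y):=\frac{c}{\sqrt{(y^2+a^2)(y^2+b^2)}}.\tag{5}
$$

Write $\tau_0=\tau(0)$. Direct calculation shows that

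$$
|\varrho(iy)|=\tau(y),\qquad |H(iy)|=\tau(y)^{\alpha-1}\sqrt{2\pi|\tau'(y)|}.\tag{6}
$$

The first lemma is classical. It does not use (1). Recall that a nontrivial combination of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity.

LEMMA 2.1. *Given $0<x_1<\dots<x_{2n}$, there is a unique combination $u$ of $n$ real exponentials that interpolates $f$ at these points. It is a positive sum, and $f-u>0$ on $(0,x_1)$.*

*Proof.* Substitute $v=e^{-t}$. The functions $v^{x_i-x_1}$ form a Chebyshev system on $[0,1]$, and $(f(x_i))$ is an interior point of its moment cone. For a system of $2n$ functions, every such point is represented by a positive measure with $n$ interior atoms [KS66, Chapter II]. This gives existence. Uniqueness follows by counting zeros.

For $0<s<x_1$, choose a nontrivial $P(t)=c_0e^{-st}+\sum c_ie^{-x_it}$ with double zeros at the exponents $t_j$ of $u$. Counting zeros shows that $c_0\ne0$ and that $P$ does not change sign. Taking $c_0=1$ gives $P\ge0$ and $f(s)-u(s)=\int Pw\,dt>0$. □

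We choose the nodes by a device familiar from the work of Szegő and Widom on extremal polynomials [Wid69]. Let $\xi=\sum_{j\ge1}\xi_j\cos j\varphi$ be a real cosine polynomial without constant term. Put

$$
\chi=\sum_j\xi_j\frac{\zeta^j-\zeta^{-j}}{2\sinh j\ell},\qquad F=\zeta^Ne^{\chi}.
$$

Then $\operatorname{Re}\chi_+=\xi$, and $|F|=1$ on the imaginary axis.

LEMMA 2.2. *Fix $\xi$. For large $N$ there are points $a<x_1<\dots<x_N<b$, whose empirical distributions converge to $m$, such that $B(z)=\prod_i(x_i-z)/(x_i+z)$ satisfies*

(i) *$|B|\le(2+o(1))e^{-N\ell-\xi}$ uniformly on $[a,b]$;*

(ii) *$1/B-F=O(e^{-N\ell/2})$ on the curve $\mathcal C=\{|\zeta|=e^{\ell/2}\}$.*

*Proof.* Regard $F$ as a function of $\zeta$, and let $R=1/F(\zeta)+1/F(e^{2\ell}/\zeta)$. The two boundary values of $R$ on $[a,b]$ agree, so $R$ is analytic in the right half-plane.

On the imaginary axis, $RF=1+O(e^{-2N\ell})$. By the argument principle, $R$ has $N$ zeros. On $[a,b]$,

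$$
R=2e^{-N\ell-\xi}\cos(N\varphi+\operatorname{Im}\chi_+).
$$

The phase runs from $0$ to $N\pi$. Hence all the zeros $x_i$ lie in $(a,b)$, and $N\varphi(x_i)=\pi i+O(1)$.

The quotient $R/B$ has no zeros, is positive at $a$, and has boundary modulus $1+O(e^{-2N\ell})$. Thus $R/B=1+O(e^{-2N\ell})$ locally uniformly, which gives (i). On $\mathcal C$ we have $RF=1+O(e^{-N\ell})$ and $F=O(e^{N\ell/2})$, which gives (ii). □

**3. Error analysis.** We use van der Corput's estimates [Ste93, Chapter VIII]. On an interval, $|\int e^{i\Phi}|\le C/\lambda$ if $\Phi'$ is monotone and $|\Phi'|\ge\lambda$, and $|\int e^{i\Phi}|\le C/\sqrt\lambda$ if $|\Phi''|\ge\lambda$. Inserting an amplitude multiplies these bounds by at most its supremum plus its total variation. Sequences may be indexed by any infinite set of positive integers.

Let $\mathcal S$ be the space of smooth functions $g:(0,\infty)\to\mathbf C$ whose derivatives of every order $j\ge0$ are $O(\langle y\rangle^{-J})$ for every $J$. Extend them by $g(-y)=\overline{g(y)}$. We obtain such functions using the cutoff

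$$
q(z)=\exp\bigl(-\delta(z^{1/2}+z^{-1/2})\bigr),\qquad\delta>0.
$$

In the right half-plane, $|q|\le1$, and $q\to1$ locally uniformly as $\delta\to0$.

For $g\in\mathcal S$ and $B$ as in Lemma 2.2, define the real function

$$
\kappa_N(x)=\frac{\sqrt N}{2\pi}\int_{\mathbf R}e^{iNxy}B(iy)g(y)\,dy\qquad(x\ge0).
$$

Define a continuous function $A_g$ on $(0,\infty)$ by

$$
A_g(\tau(y))=|g(y)|\sqrt{\frac{2}{\pi|\tau'(y)|}}\quad(y>0),\qquad A_g=0\ \text{ on }[\tau_0,\infty).
$$

Two lemmas prepare the upper bound.

LEMMA 3.1. *The following hold, with the bound in* (i) *and the remainder in* (ii) *uniform for $g$ in bounded subsets of $\mathcal S$.*

(i) *For every $J$, $|\kappa_N(x)|\le C_J\langle x+1/N\rangle^{-J}$.*

(ii) *Locally uniformly on $(0,\infty)$, $\kappa_N=A_g\cos\vartheta_N+o(1)$. Here $\vartheta_N$ is real, and $e^{ij\vartheta_N}\to0$ weak-star in $L^\infty(0,\tau_0)$ for every integer $j\neq0$.*

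*Proof.* We have $B(iy)=e^{-iN\theta_N(y)}$, where

$$
\tau_N:=\theta_N'=\frac1N\sum_i\frac{2x_i}{x_i^2+y^2}.
$$

By (5), $\tau_N\to\tau$ locally uniformly with all derivatives. Uniformly in $N$ and $y>0$, the function $\tau_N$ is comparable to $(1+y)^{-2}$, the function $-\tau_N'$ is comparable to $y(1+y)^{-4}$, and each derivative is bounded.

Split $g$ smoothly into pieces supported where $2^{l-1}\le|y|\le2^{l+1}$, $l\in\mathbf Z$. By the second derivative estimate, piece $l$ contributes $O(2^{-J|l|})$ to $\kappa_N$ for every $J$, uniformly in $x$ and $N$.

Fix a large constant $C_1$. The pieces with $C_14^{|l|}\ge\langle x\rangle$ contribute $O(\langle x\rangle^{-J})$ in total. On each remaining piece, $|x-\tau_N|\ge C^{-1}4^{-|l|}(1+x)$. Repeated integration by parts bounds its contribution by $C2^{-|l|}N^{-J}(1+x)^{-J}$. This proves (i).

Pieces with large $|l|$ contribute uniformly little to both $\kappa_N$ and $A_g$. It therefore suffices to prove the expansion in (ii) for $g$ compactly supported in $(0,\infty)$. In that case it is the stationary phase formula, with

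$$
\vartheta_N(x)=N\bigl(xy_N-\theta_N(y_N)\bigr)+\arg g(\tau^{-1}(x))+\pi/4,\qquad y_N=\tau_N^{-1}(x).
$$

Set $\vartheta_N=0$ where an inverse is undefined, and take $\arg0=0$. The first term has derivative $Ny_N(x)$, where $y_N$ is monotone and locally bounded away from zero on $(0,\tau_0)$. The first derivative estimate gives the weak-star convergence. □

Now let $N=2n$, and let $u(s)=\int e^{-st}d\nu(t)$ be the positive sum interpolating $f$ at the zeros of $B$. Put $d\mu=w\,dt$. Let $\mu_N$ and $\nu_N$ be the images of $\mu$ and $\nu$ under $t\mapsto t/N$, divided by $Nw(N)$.

LEMMA 3.2. *The integrals $\int\langle x+1/N\rangle^{-2d-2}d(\mu_N+\nu_N)$ are bounded. On $(0,\tau_0)$, the measures $\nu_N$ converge vaguely to $x^{\alpha-1}dx$.*

*Proof.* The function $f-u$ and its derivatives vanish at infinity. By Rolle's theorem,

$$
r(s)=\int t^de^{-st}d(\mu-\nu)
$$

has $N$ distinct zeros $z_i>x_i$, with $z_i<x_{i+d}$ for $i\le N-d$. Lemma 2.1, applied to the density $t^dw$, gives $r>0$ on $(0,a]$. Together with (2), this yields, for large $N$,

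$$
\int x^de^{-zx}d\nu_N\le\int x^de^{-zx}d\mu_N\le Cz^{-2d-1}\qquad(0<z\le1).
$$

These inequalities bound the contribution of $x\ge1/N$ to the first assertion. For $x\le1/N$, use $\nu([0,1])\le e^bf(a)$ and $w(N)\ge C^{-1}N^{-d}$.

The functions $D_N(z)=\int x^de^{-zx}d(\mu_N-\nu_N)$ are uniformly bounded on $\operatorname{Re}z\ge1$ and vanish at the points $Nz_i$. Dividing out Blaschke factors, we find for real $z>1$ that

$$
|D_N(z)|\le C\prod_{i\le N-d}\frac{|Nz_i-z|}{Nz_i+z-2}\ \longrightarrow\ Ce^{-\tau_0(z-1)},
$$

since $\int(2/s)\,dm=\tau_0$.

Thus any vague limit point of $x^de^{-x}(\mu_N-\nu_N)$ on $[0,\infty)$ is a finite signed measure whose Laplace transform is $O(e^{-\tau_0z})$ for $z>0$. By the Phragmén–Lindelöf principle, $e^{\tau_0z}$ times this transform is bounded in the right half-plane. By the Paley–Wiener theorem, the measure vanishes on $[0,\tau_0)$. Finally, the density of $\mu_N$ tends locally uniformly to $x^{\alpha-1}$. □

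THEOREM 3.3 (upper bound). $\limsup E_n^+/\varepsilon_n\le C_*$.

*Proof.* Let $s\in[a,b]$ not be a node. Put

$$
G(z)=\frac{q(z)}{(s+z)H(z)},\qquad g(y)=\frac{G(-iy)}{s+iy}.
$$

Closing the contour in the left half-plane and using $B(-s)=1/B(s)$ gives, for $t\ge0$,

$$
N^{-1/2}\kappa_N(t/N)=\frac{G(s)}{B(s)}e^{-st}+\sum_ic_ie^{-x_it}
$$

with some coefficients $c_i$. Integration against $\mu-\nu$ removes the sum, so

$$
\frac{G(s)}{B(s)}\,(f-u)(s)=\sqrt N\,w(N)\int\kappa_N\,d(\mu_N-\nu_N).
$$

By Lemmas 3.1(i) and 3.2, the contribution from outside a large compact subset of $(0,\infty)$ is uniformly small. Lemma 3.1(ii) then gives $\int\kappa_Nd\mu_N\to0$. Using also Lemma 3.2 and (6), we obtain

$$
\limsup\int|\kappa_N|\,d\nu_N\le\int_0^{\tau_0}A_g\,x^{\alpha-1}dx
=\frac1\pi\int_0^\infty|g(y)H(iy)|\,dy\le\frac1{2s}.
$$

These estimates are uniform in $s$, because $g$ ranges over a compact subset of $\mathcal S$. Since $G(s)=q(s)/(2sH(s))$ and $\delta$ is arbitrary,

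$$
|f-u|\le(1+o(1))\sqrt N\,w(N)\,H|B|\qquad\text{on }[a,b].
$$

Lemma 2.2(i) now gives $\limsup E_n^+/\varepsilon_n\le2\sqrt2\max WHe^{-\xi}$. Let $\xi$ approximate $\log(WH/\operatorname{GM}(WH))$ uniformly. □

We turn to the lower bound. For a continuous function $v$ on $[a,b]$, let $T[v]$ be the Hankel operator on $L^2(a,b)$ with kernel $v((x+y)/2)$. If $u$ has order at most $n$, then $T[u]$ has rank at most $n$. For real $\lambda$,

$$
(T[f]\lambda,\lambda)=2\int_0^\infty\hat\lambda(t)^2w(2t)\,dt,\qquad\hat\lambda(t)=\int_a^be^{-xt}\lambda(x)\,dx.\tag{7}
$$

Fix $\xi$ and $\eta>0$. Let $\mathcal K_N$ be the $N$-dimensional real span of the functions $1/(z+x_i)$. For $G\in\mathcal K_N$, define the test function

$$
\lambda_G(x)=\pi^{-1}e^{\eta x}G(x)\operatorname{Im}F_+(x).
$$

The map $G\mapsto\lambda_G$ is linear and injective.

LEMMA 3.4. *There are norms on the spaces $\mathcal K_N$ such that every sequence of unit vectors $G_N$ has the following properties.*

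(i) *It is locally bounded in the right half-plane.*

(ii) *Every locally uniform limit point $G$ satisfies $\int G^2\varrho^{\alpha-2}dm\le1$ and $\max_{[a,b]}|G|\le C_0$, where $C_0$ depends only on $a,b,\alpha$.*

(iii) *$(T[f]\lambda_{G_N},\lambda_{G_N})\ge(2-o(1))\,w(2N)$.*

*Proof.* For $G\in\mathcal K_N$ we may write $G/B=\sum r_i/(x_i-z)$. Put $Q(t)=\sum r_ie^{-x_it}$, so that $(G/B)(iy)=\int_0^\infty Q(t)e^{iyt}dt$. Define the squared norm of $G$ to be

$$
\int_0^\infty Q(t)^2\,\frac{w(2t+2\eta)}{w(2N)}\,dt .
$$

Let $\mathcal H^2$ be the Hardy space of the right half-plane, with boundary measure $dy/2\pi$. Let $h=q\varrho^{(\alpha-1)/2}$, let $k\in\mathcal H^2$ be a real rational function, and take $g(y)=h(iy)k(-iy)$. Then

$$
(G_Nh,k)_{\mathcal H^2}=N^{-1/2}\int_0^\infty Q(t)\kappa_N(t/N)\,dt.
$$

By the Cauchy–Schwarz inequality, Lemma 3.1, (2), and (6),

$$
\begin{aligned}
|(G_Nh,k)_{\mathcal H^2}|^2&\le\int_0^\infty\kappa_N(x)^2\frac{w(2N)}{w(2Nx+2\eta)}\,dx\\
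&\longrightarrow\ \frac12\int_0^{\tau_0}A_g^2\,x^{1-\alpha}dx
=\frac1{2\pi}\int_{\mathbf R}|g|^2\tau^{1-\alpha}dy\le\|k\|^2_{\mathcal H^2}.
\end{aligned}\tag{8}
$$

Take $k$ to be $(z+z_0)^{-1}+(z+\bar z_0)^{-1}$ or $i((z+z_0)^{-1}-(z+\bar z_0)^{-1})$. These choices recover the real and imaginary parts of $(G_Nh)(z_0)$. The first integral in (8) is bounded locally uniformly in $z_0$, by Lemma 3.1(i). Since $h$ has no zeros, (i) follows.

Next apply (8) to real combinations of the reproducing kernels $1/(z+s)$, $s>0$. By the Riesz representation theorem, $Gh$ lies in the unit ball of $\mathcal H^2$. Letting $\delta\to0$ shows that $G\varrho^{(\alpha-1)/2}$ does too. This gives the bound $C_0$.

The function $Y=G\varrho^{(\alpha-2)/2}$ satisfies $Y/(1+z)\in\mathcal H^2$. Hence $Y(s)^2$ is at most the Poisson integral of $|Y(iy)|^2$. Integrating with respect to $m$ and using (5) gives

$$
\int Y^2dm\le\frac1{2\pi}\int_{\mathbf R}|Y(iy)|^2\tau(y)\,dy\le1.
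$$

This proves (ii).

Finally, orient $\mathcal C$ clockwise. Then

$$
\hat\lambda_{G_N}(t+\eta)=\frac1{2\pi i}\oint_{\mathcal C}e^{-zt}G_NF\,dz,\qquad 
Q(t)=\frac1{2\pi i}\oint_{\mathcal C}e^{-zt}\frac{G_N}{B}\,dz.
$$

By (i) and Lemma 2.2(ii), the difference is $O(e^{-N\ell/2}e^{-t/C})$ for $t\ge0$. Restricting the integral in (7) to $t\ge\eta$ proves (iii). □

The next lemma takes the place of zero counting. The errors constructed above oscillate with local frequency about $2n\varphi'$. We show that no comparably small error can correlate with a faster oscillation of varying frequency.

LEMMA 3.5. *Let $u_n$ have order at most $n+1$, and suppose that $e_n=f-u_n$ satisfies $\|e_n\|_W=O(\varepsilon_n)$. Let $\psi$ be real-valued and analytic on an open interval $I\subset(a,b)$, with $|\psi'|>2\varphi'$ and $\psi''\ne0$ throughout $I$. Then, for every $A\in L^1(I)$,*

$$
\int_Ie_nAe^{in\psi}ds=o(\varepsilon_n).
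$$

*Proof.* By density, we may assume that $A$ is smooth and compactly supported in $I$.

*Step 1: The eigenvalues of $T[f]$.* Denote them by $\sigma_1\ge\sigma_2\ge\cdots$. Theorem 3.3 gives $\sigma_{k+1}\le C\varepsilon_k$. For unit vectors $G$ in Lemma 3.4 we have $\|\lambda_G\|_2^2\le Ce^{2N\ell}$, so the minimax principle gives $\sigma_N\ge C^{-1}w(2N)e^{-2N\ell}$. Thus

$$
\log\sigma_k=-2k\ell+O(\log k).
$$

We may therefore choose positive integers $j_n=O(\log n)$ such that

$$
\sigma_{n-j_n}\ge n\varepsilon_n,\qquad\sum_{k>n+j_n}\sigma_k\le\varepsilon_n.\tag{9}
$$

*Step 2: A trace norm bound.* Let $P$ be the orthogonal projection onto the first $n-j_n$ eigenfunctions. Use block subscripts $1$ and $2$ for its range and kernel, and write $S=T[u_n]=T[f]-T[e_n]$.

Since $\|T[e_n]\|\le C\varepsilon_n$, the block $S_{11}$ is invertible for large $n$, and

$$
\|S_{11}^{-1}\|\le\frac2{n\varepsilon_n},\qquad\|S_{12}\|,\ \|S_{21}\|\le C\varepsilon_n.
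$$

The operator $S_{21}S_{11}^{-1}S_{12}$ has rank at most $n$, so its trace norm is $O(\varepsilon_n)$. The Schur complement $S_{22}-S_{21}S_{11}^{-1}S_{12}$ has rank at most $j_n+1$.

Together with (9), this shows that $T[e_n]_{22}=T[f]_{22}-S_{22}$ is an operator of rank $O(\log n)$ plus an operator of trace norm $O(\varepsilon_n)$. The first summand must then have operator norm $O(\varepsilon_n)$. Hence

$$
\|T[e_n]_{22}\|_{\rm tr}=O(\varepsilon_n\log n).\tag{10}
$$

*Step 3: A test operator.* Choose a smooth even function $\beta$ with integral $1$ and small support. Let $X$ have the symmetric kernel

$$
X(x,y)=A(s)e^{in\psi(s)}\beta(x-y),\qquad s=(x+y)/2.
$$

Take the support of $\beta$ so small that, on the support of $X$, both variables stay in a compact subset of $(a,b)$ and $|\psi'(s)|/2\ge(1+3\delta_1)\varphi'(x)$ for some $\delta_1>0$. The integral in the lemma equals $\operatorname{tr}(T[e_n]X)$.

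By the second derivative estimate, the Fourier transform of $Ae^{in\psi}$ is uniformly $O(n^{-1/2})$. The Hankel operator of this function therefore has norm $O(n^{-1/2})$. Fourier inversion of $\beta$ expresses $X$ as an absolutely convergent integral of unitary conjugates of that operator. Thus

$$
\|X\|=O(n^{-1/2}).\tag{11}
$$

*Step 4: The test operator almost annihilates the leading eigenfunctions.* Let $v$ be a real unit eigenfunction for $\sigma_k$, where $k\le n$. The eigenvalue equation continues $v$ analytically to the right half-plane. The Cauchy–Schwarz inequality and (7) give

$$
|v(z)|^2\le f(\operatorname{Re}z)/\sigma_k\le f(\operatorname{Re}z)/\sigma_n.
$$

Hence $U(z)=\int_a^zv$ is bounded by $\sqrt{b-a}$ on $[a,b]$, and by $e^{n\ell+O(\log n)}$ on each fixed curve $|\zeta|=e^{\delta_2}$, $0<\delta_2<\ell$.

Apply the three circles theorem in the variable $\zeta$, with $\delta_2$ small. Since $\ell-\log|\zeta(x+ir)|=\varphi'(x)|r|+O(r^2)$, there is an $r_0>0$ such that

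$$
|U(x+ir)|\le Ce^{(1+\delta_1)n\varphi'(x)|r|}
$$

for large $n$, $|r|\le r_0$, and $(x,y)$ in the support of $X$. Decreasing $r_0$ if necessary, and giving $r$ the sign of $\psi'$, we obtain

$$
\bigl|U(x+ir)\,e^{in\psi((x+ir+y)/2)}\bigr|\le Ce^{-n|r|/C}.\tag{12}
$$

Now $\int vX(x,y)\,dx=-\int U\,\partial_xX\,dx$. Here $\partial_xX=n\,p(x)e^{in\psi((x+y)/2)}$, where $p$ has compact support and each of its derivatives is bounded uniformly in $n$ and $y$. Extend $p$ by

$$
\tilde p(x+ir)=\sum_{j=0}^Jp^{(j)}(x)(ir)^j/j!,
$$

so that $\bar\partial\tilde p=O(|r|^J)$. Green's formula on the strip where (12) holds shows that the integral is $O(n^{-J})$, uniformly in $y$ and $k$. Since $J$ is arbitrary and the kernel is symmetric, $XP$ and $PX$ have trace norm $O(1/n)$.

Combining this with (10) and (11), we conclude that

$$
|\operatorname{tr}(T[e_n]X)|\le\|T[e_n]_{22}\|_{\rm tr}\|X\|+O(\varepsilon_n/n)=O(\varepsilon_nn^{-1/2}\log n).\qquad\square
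$$

LEMMA 3.6. *Let $u_n$ have order at most $n+1$, let $e_n=f-u_n$, and suppose that $\|e_n\|_W\le L\varepsilon_n$. Put $N=n+1$. Suppose that $g_N\to g$ in $W^{1,1}(a,b)$, with $g$ smooth on $(a,b)$, and let $\lambda_N=\operatorname{Im}(g_Ne^{iN\varphi})$. Then*

$$
\limsup\frac{\sqrt N}{\varepsilon_n}\,|(T[e_n]\lambda_N,\lambda_N)|\le\frac{L\sqrt\pi}{2}\int_a^b\frac{|g|^2}{W|\varphi''|^{1/2}}\,ds.
$$

*Proof.* The quadratic form equals $\int e_n\Lambda_N\,ds$, where

$$
\begin{aligned}
\Lambda_N(s)&=2\int\lambda_N(s+v)\lambda_N(s-v)\,dv\\
&=\operatorname{Re}\int g_N(s+v)\overline{g_N(s-v)}\,e^{iN(\varphi(s+v)-\varphi(s-v))}dv\\
&\quad-\operatorname{Re}\int g_N(s+v)g_N(s-v)\,e^{iN\Phi_s(v)}dv.
\end{aligned}
$$

Here $\Phi_s(v)=\varphi(s+v)+\varphi(s-v)$, and the range is $|v|\le\min(s-a,b-s)$.

The $v$-derivatives of both phases are semialgebraic in $(s,v)$. They therefore have a uniformly bounded number of intervals of monotonicity. Since $\varphi'$ is bounded below by a positive constant, the first of the two integrals is $O(1/N)$.

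For the second, put $\Delta=s_0^2-s^2$. The polynomial $\Pi(x)=(x^2-a^2)(b^2-x^2)$ satisfies

$$
\Pi(s-v)-\Pi(s+v)=8sv(v^2-\Delta).
$$

Since $\varphi'=c\,\Pi^{-1/2}$, the derivative $\Phi_s'(v)$ equals $v(v^2-\Delta)$ times a factor bounded below by a positive constant. In particular,

$$
|\Phi_s'(v)|\ge C^{-1}|\Delta|\operatorname{dist}(v,Z),\tag{13}
$$

where $Z$ is the set of real zeros of $v(v^2-\Delta)$.

Remove the points within $(N|\Delta|)^{-1/2}$ of $Z$ and apply the first derivative estimate to the rest. This bounds the second integral by $C(N|\Delta|)^{-1/2}$ times the product of the $W^{1,1}$ norms of its two amplitudes. Because $|\Delta|^{-1/2}$ is integrable in $s$, replacing $g_N$ by $g$ changes $\sqrt N\Lambda_N$ by $o(1)$ in $L^1$.

The stationary point $v=0$ is always present. The points $\pm\sqrt\Delta$ are additional interior stationary points exactly when $s\in I_1=((a+b)/2,s_0)$. For $s$ other than the endpoints of $I_1$, stationary phase gives

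$$
\sqrt N\Lambda_N=-A\cos(2N\varphi+\omega)-\mathbf 1_{I_1}\operatorname{Re}(A_1e^{iN\psi})+o(1).\tag{14}
$$

Here

$$
A=\sqrt\pi\,|g|^2|\varphi''|^{-1/2},\qquad\psi(s)=\Phi_s(\sqrt\Delta),
$$

and $\omega$ and $A_1$ do not depend on $N$. By (13), both $A$ and $|A_1|$ are $O(|\Delta|^{-1/2})$. Dominated convergence shows that (14) holds in $L^1(a,b)$.

On $I_1$, put $y(s)=s-\sqrt\Delta$. Stationarity gives $\psi'(s)=2\varphi'(y(s))$. We also have

$$
\varphi''(s)=2c^{-2}s(s^2-s_0^2)\varphi'(s)^3.\tag{15}
$$

Since $a<y(s)<s<s_0$ and $y'(s)>0$, it follows that $\psi'>2\varphi'$ and $\psi''<0$. By Lemma 3.5, the second term of (14) contributes $o(\varepsilon_n)$ when integrated against $e_n$.

For the first term, let $\mathcal F_K$ be the Fejér kernel, which is nonnegative with mean $1$. Put

$$
\Theta(\vartheta)=\tfrac14\bigl(\mathcal F_K(\vartheta)-\mathcal F_K(\vartheta+\pi)\bigr)=\sum_{\substack{1\le j<K\\ j\text{ odd}}}(1-j/K)\cos j\vartheta.
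$$

The mean of $|\Theta|$ is at most $1/2$. Lemma 3.5 applies to the phases $\pm2j\varphi$, $j\ge3$, on each of $(a,s_0)$ and $(s_0,b)$. Therefore

$$
(1-1/K)\int e_nA\cos(2N\varphi+\omega)\,ds=\int e_nA\,\Theta(2N\varphi+\omega)\,ds+o(\varepsilon_n).
$$

The last integral has modulus at most $L\varepsilon_n\int(A/W)|\Theta(2N\varphi+\omega)|\,ds$. Approximate $|\Theta|$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma. This bounds the expression by $L\varepsilon_n\bigl(\frac12\int A/W\,ds+o(1)\bigr)$. Finally, let $K\to\infty$. □

THEOREM 3.7 (positive eigenvalues of an accurate approximation). *Let $u_n$ have order at most $n+1$, and suppose that $\|f-u_n\|_W\le L\varepsilon_n$ for a fixed $L<C_*$. Then, for all large $n$, the operator $T[\operatorname{Re}u_n]$ is positive definite on a real subspace of dimension $n+1$.*

*Proof.* Suppose that this fails for infinitely many $n$. Put $N=n+1$, and fix $\xi$ and $\eta$. For these $n$ there are unit vectors $G_N\in\mathcal K_N$ such that $\lambda=\lambda_{G_N}$ satisfies

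$$
(T[f]\lambda,\lambda)\le|(T[f-u_n]\lambda,\lambda)|.
$$

By Lemma 3.4(i), we may assume that $G_N\to G$ locally uniformly. Then $\lambda=\pi^{-1}e^{N\ell}\operatorname{Im}(g_Ne^{iN\varphi})$, where $g_N=e^{\eta x+\chi_+}G_N$ converges in $W^{1,1}(a,b)$. Lemmas 3.4(iii) and 3.6 give

$$
4\sqrt\pi\le Le^{2\ell+2\eta b}\int G^2\varrho^{\alpha-2}\,\frac{e^{2\xi}}{V}\,dm,\qquad V=W\varrho^{\alpha-2}\varphi'|\varphi''|^{1/2}.\tag{16}
$$

Both $1/V$ and $\log V$ belong to $L^1(m)$. The truncations $V_K=\max(1/K,\min(V,K))$ are positive and continuous. By dominated convergence, $V_K/V\to1$ in $L^1(m)$ and $\operatorname{GM}(V_K)\to\operatorname{GM}(V)$. Approximating $\log(V_K/\operatorname{GM}(V_K))$ uniformly by $2\xi$, we can make $e^{2\xi}/V$ arbitrarily close to $1/\operatorname{GM}(V)$ in $L^1(m)$.

The bounds in Lemma 3.4(ii) do not depend on $\xi$ or $\eta$. Making this choice of $\xi$ in (16) and letting $\eta\to0$ therefore yields

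$$
L\ge4\sqrt\pi\,e^{-2\ell}\operatorname{GM}(V).
$$

It remains to evaluate the geometric mean. Equation (4) at $z=a,b,s_0$ gives

$$
\operatorname{GM}(\varphi')=e^\ell\operatorname{GM}(\varrho),\qquad\operatorname{GM}(|s-s_0|)=e^{-\ell}\operatorname{GM}(s+s_0).
$$

With (15), these imply $\operatorname{GM}(V)=e^{2\ell}\operatorname{GM}(WH)/\sqrt{2\pi}$. Hence $L\ge2\sqrt2\operatorname{GM}(WH)=C_*$, a contradiction. □

We can now prove the main theorem.

THEOREM 3.8 (exact error and reality of the poles). *Let $f$ be the Laplace transform of a positive continuous density $w$ that is integrable near $0$ and satisfies* (1). *Fix $0<a<b$ and a positive continuous weight $W$ on $[a,b]$.*

1. *With $C_*$ given by* (3),
$$
E_n^{\mathbf C}\sim E_n^{\mathbf R}\sim E_n^+\sim C_*\sqrt n\,w(2n)\,e^{-2n\ell}.
$$

2. *For each $\theta<e^{2\ell}$ there is an $n_0$ with the following property. If $n\ge n_0$ and $u$ is a real-valued sum of order at most $n$ with $\|f-u\|_W\le\theta E_n^{\mathbf R}$, then $u=\sum_{j=1}^n\gamma_je^{-t_js}$ with distinct real $t_j$ and positive $\gamma_j$. This assertion is false for every $\theta>e^{2\ell}$.*

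*Proof.* 1. Suppose that $\liminf E_n^{\mathbf C}/\varepsilon_n<C_*$. By Theorem 3.7, there are an integer $n$, a sum $u$ of order at most $n$, and a real subspace of dimension $n+1$ on which $T[\operatorname{Re}u]$ is positive definite. The compression of $T[u]$ to the complexification of this subspace has positive definite Hermitian part, so it is nonsingular. This contradicts $\operatorname{rank}T[u]\le n$. Theorem 3.3 supplies the matching upper bound.

2. We have $\varepsilon_{n-1}/\varepsilon_n\to e^{2\ell}$. By part 1, there is an $L<C_*$ with $\theta E_n^{\mathbf R}\le L\varepsilon_{n-1}$ for large $n$. Apply Theorem 3.7, with $n-1$ in place of $n$, to any sequence of such sums $u$. For large $n$, the operator $T[u]$ has at least $n$ positive eigenvalues. Its rank is at most $n$, so it is positive semidefinite of rank exactly $n$.

By the Bernstein–Widder theorem [Wid41, Chapter VI], a continuous function with positive semidefinite Hankel kernel has the form $\int_{\mathbf R}e^{-st}d\nu(t)$ on $(a,b)$, with $\nu\ge0$. Rank $n$ forces $\nu$ to have exactly $n$ atoms.

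If $\theta>e^{2\ell}$, then by part 1 the error bound is met, for large $n$, by a sum of order at most $n-1$. □

COROLLARY 3.9. *Under the hypotheses of Theorem* 3.8, *for all sufficiently large $n$ there is a unique best approximation to $f$ among the real-valued sums of order at most $n$. It is a positive sum with $n$ distinct exponents. In particular, $E_n^{\mathbf R}=E_n^+$.*

*Proof.* Fix $\theta\in(1,e^{2\ell})$ and a large $n$. By Theorem 3.8, a minimizing sequence eventually has real exponents and positive coefficients. Its individual terms are therefore bounded on $[a,b]$. Along a subsequence, each term converges pointwise on $(a,b)$ to zero or to a positive multiple of a real exponential. The limit is a best approximation.

By Theorem 3.8 again, any best approximation $u$ has $n$ distinct real exponents and nonzero coefficients. Its derivatives with respect to these $2n$ parameters span a Chebyshev space of dimension $2n$. Hence $W(f-u)$ attains its maximum modulus with alternating signs at $2n+1$ points. Otherwise some member of that space would have the sign of the error at every extreme point, giving a descent direction [Ric62].

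Thus $u$ interpolates $f$ at $2n$ points, and Lemma 2.1 shows that it is a positive sum. The difference between $u$ and any other best approximation alternates weakly at the same $2n+1$ points. It has at least $2n$ zeros, counted with multiplicity, and so it vanishes. □

*Remark.* The restriction to large $n$ cannot be removed for general weights. Fix $n\ge2$, and choose $2n+1$ rationally independent points $s_i\in[a,b]$.

Every combination $u$ of $n$ real exponentials misses $f$ by at least a fixed $\delta_0>0$ at one of these points. To see this, choose $P=\sum c_ie^{-s_it}\ge0$ with double zeros at the exponents of $u$ and $\sum|c_i|=1$. Then $\sum c_i(f-u)(s_i)=\int Pw\,dt$, and this integral has a positive lower bound by compactness.

On the other hand, Kronecker's approximation theorem gives a frequency $\omega$ for which $f(a)\cos\omega s$ matches $f$ within $\delta_0/2$ at every $s_i$. Let $W\le1$ equal $1$ at these points and be sufficiently small outside small neighborhoods of them. For this weight, a sum of order $2$ beats every positive sum with $n$ terms.

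Several questions remain open.

1. When $W=1$, does Corollary 3.9 hold for every $n$?
2. Is $E_n^{\mathbf C}=E_n^+$ for large $n$? We have proved only that the ratio tends to $1$.
3. Does Corollary 3.9 hold on a half-line? Our estimates are not uniform as $b/a\to\infty$.

**4. Numerical comparison.** For the problem in [BLO05, section 4.1], we have $w=W=1$, $\alpha=1$, and $[a,b]=[1,10]$. Numerical evaluation of the constants gives

$$
c\approx8.501,\qquad e^{2\ell}\approx14.546,\qquad C_*\approx1.184.
$$

Table 1 compares the formula with the values found there by gradient sampling. Our $n$ counts terms, so it is half the number of variables used in [BLO05].

TABLE 1
*Approximation of $1/s$ on $[1,10]$.*

| $n$ | Value in [BLO05] | $C_*\varepsilon_n$ | Ratio |
|---|---|---|---|
| 1 | $8.556\times10^{-2}$ | $8.14\times10^{-2}$ | 1.05 |
| 2 | $8.752\times10^{-3}$ | $7.91\times10^{-3}$ | 1.11 |
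| 3 | $7.145\times10^{-4}$ | $6.66\times10^{-4}$ | 1.07 |
| 4 | $5.581\times10^{-5}$ | $5.29\times10^{-5}$ | 1.06 |

No parameter has been fitted. The table plays no part in the proofs. Since we give no explicit value of $n_0$, Corollary 3.9 is not claimed for these small orders.

**5. Concluding remarks.** For the functions considered here, with the interval and weight fixed and the order large, optimization over all real linear systems reduces exactly to the classical problem over positive sums. Global optimality in the larger class is then certified by alternation, the pattern observed in [BLO05, Figure 1].

Theorem 3.8 also gives the cost of departing from this structure. A real system with a nonreal pole, a repeated pole, or a negative residue has asymptotically at least $e^{2\ell}$ times the optimal error. To leading order, it does no better than the best system with one state fewer.
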